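\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\df}{\doteq}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Aspiration-based Perturbed Learning Automata in Weakly Acyclic Games: Finite-Time Guarantees and a Sharp Threshold for the Tremble Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aspiration-based perturbed learning automata (APLA) form a payoff-based learning rule with a step size $\epsilon$, a tremble probability $\lambda$ and a relative aspiration rate $\nu$. The existing guarantee for weakly acyclic games, due to Chasparis, concerns an iterated limit: $\lambda$ vanishes first, followed by the measurement noise, the step size and the reinforcement floor. This paper proves a non-asymptotic guarantee with the noise and the floor held fixed. In every weakly acyclic game whose pure Nash equilibria are strict, if $\epsilon$, $\nu$, $\lambda$ and $\lambda\sqrt{\lambda+\epsilon}/\nu$ are below a constant, then after an explicit time the probability of non-equilibrium play is at most $C\lambda+e^{-c/\epsilon}$. For $\nu=\epsilon$ and $\lambda=\epsilon^2$ this time is polynomial in $1/\epsilon$. The link between $\lambda$ and $\nu$ is necessary. Whenever $\nu\ge\epsilon^{q}$ for some $q<3/2$, long-run play concentrates on the pure equilibria of all such games if and only if $\lambda=o(\nu^{2/3})$. Above this threshold, there is a four-player game whose only pure equilibrium is played with vanishing frequency. Finally, the iterated-limit statement is extended to fixed noise, a fixed floor and arbitrary finite games.
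\end{abstract}

\textbf{Keywords:} aspiration learning, learning automata, noisy observations, order of limits, stochastic stability, weakly acyclic games

\section{Introduction}

Many distributed optimization problems can be cast as repeated games in which each agent sees only a noisy measurement of its own utility. Learning automata suit this setting, since they need no model of the game and no information about the other agents. Chasparis \cite{ChA,ChB} studied a version, called \emph{aspiration-based perturbed learning automata} (APLA), in which an action is reinforced less when its reward falls short of the agent's running average. The main result of \cite{ChB}, its Theorem~3, states that the stochastically stable states are pure Nash equilibria in every weakly acyclic game with positive utilities and strict local stability.

That statement is about an iterated limit. The tremble probability $\lambda$ tends to zero first. The size of the noise, the step size $\epsilon$ and the smallest possible reinforcement $h$ tend to zero afterwards. In this limit every tremble is fully resolved, and all aspirations have settled, before the next tremble occurs. An implementation, however, has to work with the noise it is given and with a definite value of $\lambda$. In the simulations of \cite{ChB}, for instance, $\lambda$ is comparable to $\epsilon$, so trembles overlap. The iterated limit does not say whether such a choice is safe, or how long learning takes.

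This paper addresses both questions. We bound the probability of non-equilibrium play at finite times, for fixed noise and fixed $h$. We also find that the admissible size of $\lambda$ is set by the rate $\nu$ at which aspirations adapt, through the threshold $\lambda\asymp\nu^{2/3}$. For the choice $\nu=\epsilon$ suggested in \cite{ChB}, the guarantee holds when $\lambda=o(\epsilon^{2/3})$ and can fail otherwise.

Section~\ref{sec:APLA} recalls the dynamics, and Section~\ref{sec:related} reviews earlier work and lists the contributions. Sections~\ref{sec:games} and~\ref{sec:background} introduce the games and the basic tools. Section~\ref{sec:estimates} derives the transition estimates, from which Section~\ref{sec:main} obtains the convergence guarantees. Section~\ref{sec:sharp} shows that the threshold is sharp, and Section~\ref{sec:conclusions} concludes. Three longer proofs are given in the appendices.

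\medskip
\noindent{\bf Notation:}
\begin{itemize}
\item $|\cdot|$ is the maximum norm of a vector or the cardinality of a set, and $y_+\df\max\{y,0\}$.
\item $e_j$ is the $j$th unit vector, and $e_a\df(e_{a_1},\dots,e_{a_n})$ for an action profile $a$.
\item For a function $f$ of the state, $f^+$ is its value after one step and $\Delta f\df f^+-f$. In one-step estimates, $\Exp$ is conditional on the current state.
\item $c$ and $C$ are positive constants that may change from line to line. They may depend on the game, the noise law and the numbers $h,M,\zeta,q$ introduced below. They never depend on $\epsilon,\nu,\lambda$, the time or the initial state.
\end{itemize}

\section{Aspiration-based Perturbed Learning Automata (APLA)}\label{sec:APLA}

\subsection{Algorithm}

There are $n\ge1$ agents. Agent $i$ has a finite set $\cA_i$ of at least two actions and a utility function $u_i$ on $\cA\df\cA_1\times\dots\times\cA_n$. It stores a probability vector $x_i$ on $\cA_i$, its \emph{strategy}, and an \emph{aspiration level} $\rho_i$. Given $h>0$ and $\zeta\ge0$, define the \emph{aspiration factor}
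\[
\phi(w,\rho_i)\df\max\{h,\;w-\zeta(\rho_i-w)_+\}.
\]
At each time $t=1,2,\dots$, all agents perform the following steps \cite[Algorithm~1]{ChB}.
\begin{enumerate}
\item (\emph{Action}) Independently of the others, agent $i$ draws $\alpha_i(t)$ from $x_i$ with probability $1-\lambda$. With probability $\lambda$ it \emph{trembles} and draws $\alpha_i(t)$ uniformly.
\item (\emph{Measurement}) It observes $\tilde u_i=u_i(\alpha(t))+\xi_i(t)$.
\item (\emph{Update}) With $\gamma_i\df\epsilon\,\phi(\tilde u_i,\rho_i)$, it sets
\begin{equation}\label{eq:update}
x_i^+=(1-\gamma_i)x_i+\gamma_ie_{\alpha_i(t)},\qquad \rho_i^+=\rho_i+\epsilon\nu(\tilde u_i-\rho_i).
\end{equation}
\end{enumerate}
The case $\zeta=0$ gives the \emph{perturbed learning automata} (PLA) of \cite{Ch19}. The following property is assumed throughout.

\begin{property}[Bounded positive measurements]\label{P:noise}
The noise vectors $\xi(t)$ are i.i.d.\ with mean zero, and $\xi(t)$ is independent of the past and of $\alpha(t)$. For some $M>h$ we have $h\le u_i(a)+\xi_i(t)\le M$ almost surely, for all $i$ and $a\in\cA$.
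\end{property}

A nonzero mean can be absorbed into $u_i$. The noise may be correlated across agents, and it may be much larger than the differences between utilities. Aspiration levels take values in $[h,M]$. Note that $\epsilon h\le\gamma_i\le\epsilon M$. We always take $\epsilon M$, $\epsilon$, $\nu$ and $\lambda$ to be at most $1/2$.

\subsection{Motivation}

The following heuristic explains the threshold and is not used in the proofs. Suppose that play arrives at an equilibrium while two agents still expect much higher rewards. Both then receive the reinforcement $h$ whatever they do, so nothing holds them at the equilibrium until their aspirations have dropped. This takes about $1/(\epsilon\nu)$ steps. If each deviates with probability $y$, trembles and profitable joint deviations push $y$ upwards at a rate of order $\epsilon(\lambda+y^2)$. The variance per step is of order $\epsilon^2y$. Resisting this drift costs about $(\lambda+y^2)^2/y$ per step in log-probability, and the minimum over $y$ is of order $\lambda^{3/2}$. Settling at the equilibrium thus costs $\lambda^{3/2}/(\epsilon\nu)$, whereas leaving it costs $1/\epsilon$. The two costs balance at $\lambda\asymp\nu^{2/3}$.

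\section{Related work and contributions}\label{sec:related}

\subsection{Related work}

\emph{Learning automata.} The closest works are \cite{Ch19,ChA,ChB}. They let $\lambda\downarrow0$ at a fixed step size and study a finite chain on the action profiles. We use none of their estimates. In particular, Lemma~6 of \cite{ChB} assigns a probability exponentially small in $1/\epsilon$ to the adoption of a better reply after a tremble. That probability is in fact at least $\epsilon h$; see \eqref{eq:fix}. Our coupling argument and our use of exponential test functions for linear reinforcement go back to Norman \cite{No68,No72}.

\emph{Other payoff-based rules.} Noisy utilities in weakly acyclic games are handled in \cite{MYAS} through common exploration phases. The rule of \cite{HZCL} has explicit convergence rates, and its equilibrium guarantee under noise concerns equilibria whose margin is at least twice the noise bound. For weakly acyclic stochastic games, there are high-probability guarantees for unsynchronized $Q$-learning \cite{YAY} and for a batch-based version of expected SARSA \cite{MMAY}. These algorithms differ from APLA, and their analyses do not cover it.

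\emph{Replicator dynamics.} For small steps, linear reinforcement follows the replicator equation over bounded horizons \cite{BS97}. That equation preserves a volume on each face of the strategy space \cite{HS}. An induction over faces then shows that every attractor contains a pure profile \cite{BiS}. In weakly acyclic games without ties, the minimal attractors are the strict equilibria \cite{ALM}. Lemma~\ref{lm:pure} is a quantitative, discrete-time form of this volume argument. Hitting times of nearly pure strategies under Brownian payoff noise are estimated in \cite{CLM}.

\emph{Orders of limits and aspirations.} The reduction to a finite chain under rare mutations is developed for imitation processes in \cite{FI}. In two-strategy population games, the order of the small-mutation and large-population limits is irrelevant for noisy best responses \cite{Sa10}, but can matter for imitation; see \cite{Sa12}. Our comparison of entrance and exit costs follows the approach of \cite{FW,El}. It is known that moving aspirations can sustain non-equilibrium play under other rules \cite{KMRV,BS00}. We know of no earlier result that locates this effect at a threshold between the tremble rate and the aspiration rate.

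\subsection{Contributions}

\begin{enumerate}
\item[(C1)] We prove a \emph{finite-time guarantee} for APLA in weakly acyclic games with strict equilibria. It holds for fixed noise, fixed $h$ and any $\zeta\ge0$, and involves no limits (Theorem~\ref{th:main}). With suitable parameters the learning time is polynomial (Corollary~\ref{co:poly}).
\item[(C2)] We show that $\lambda=o(\nu^{2/3})$ is \emph{necessary and sufficient} for concentration on the equilibria of all such games, provided $\nu\ge\epsilon^q$ for some $q<3/2$ (Theorem~\ref{th:fail} and Corollary~\ref{co:threshold}).
\item[(C3)] In the order of limits used in \cite{ChB}, we obtain the conclusion of its Theorem~3 without sending the noise or $h$ to zero, and extend it to \emph{every finite game} (Theorem~\ref{th:sink}).
\end{enumerate}

\section{Weakly Acyclic Games}\label{sec:games}

A profile $a$ is a \emph{pure Nash equilibrium} if $u_i(a)\ge u_i(j,a_{-i})$ for all $i$ and $j\ne a_i$. It is \emph{strict} if all these inequalities are strict. The two sets of profiles are denoted by $\cA_{\rm NE}$ and $\cA^*$.

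\begin{definition}[Preference graph]
There is an arc $a\to a'$ if $a$ and $a'$ differ in the action of exactly one agent $i$ and $u_i(a')\ge u_i(a)$. The arc is a \emph{better reply} if the inequality is strict. We write $\cC$ for the union of the strongly connected components that no arc leaves.
\end{definition}

\begin{definition}[Weak acyclicity and strict local stability]
A game is \emph{weakly acyclic} if from every profile some path of better replies leads to $\cA_{\rm NE}$. It satisfies \emph{strict local stability} if no arc leaves $\cA_{\rm NE}$.
\end{definition}

These are the two hypotheses of \cite[Theorem~3]{ChB}, and together they give $\cC=\cA_{\rm NE}$. Our finite-time guarantee uses the following condition.

\begin{property}[Reachability of strict equilibria]\label{P:reach}
From every profile, some path in the preference graph leads to $\cA^*$.
\end{property}

It holds in every weakly acyclic game whose pure equilibria are strict, and thus in every weakly acyclic game without ties.

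\section{Stochastic Stability Background}\label{sec:background}

\subsection{Terminology and notation}

The state $Z_t\df(x(t),\rho(t))$ is a Feller chain on a compact space, so it has an invariant probability measure (i.p.m.). We write $\Prob_z$ for its law started from $z$, and $\Prob^0_z$ for the law of the \emph{unperturbed process}, in which $\lambda=0$. For an i.p.m.\ $\mu$, the law of the action profile under $\Prob_\mu$ is denoted by $\bar\mu$. The \emph{inputs} are the pairs $(\alpha(t),\xi(t))$. Together with $Z_0$ they determine the trajectory.

For $a\in\cA$ let
\[
s_a(x)\df\sum_i(1-x_{ia_i}),\qquad \cN_a(\delta)\df\{(x,\rho):x_{ia_i}\ge1-\delta\text{ for all }i\}.
\]
The mean reinforcement $G_i(w,\rho_i)\df\Exp[\phi(w+\xi_i,\rho_i)]$ is continuous, and it is nondecreasing in $w$. The parameters enter our bounds through
\begin{equation}\label{eq:par}
\sigma\df\epsilon+\nu+\sqrt\lambda,\qquad \ell\df\frac{\sigma\log(1/\sigma)}{\epsilon},\qquad \chi\df\frac{\lambda\sqrt{\lambda+\epsilon}}{\nu}.
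\end{equation}
``For small $\sigma$'' means for $\sigma\le c$. In that case $\ell\ge\log(1/\epsilon)\ge1$. Since $\lambda\le\sigma^2$, every event $B$ determined by the first $T\le C\ell/\sigma^2$ inputs satisfies
\begin{equation}\label{eq:notremble}
\Prob_z[B]\ge(1-\lambda)^{nT}\Prob^0_z[B]\ge e^{-C\ell}\,\Prob^0_z[B].
\end{equation}

\subsection{Dependence on the initial state}

\begin{lemma}[Comparison of trajectories]\label{lm:compare}
Feed the same inputs to two trajectories that start from $z=(x,\rho)$ and $z'=(x',\rho')$.
\begin{itemize}
\item[(a)] We have $|\rho(t)-\rho'(t)|=(1-\epsilon\nu)^t|\rho-\rho'|$ and
\[
|x(t+1)-x'(t+1)|\le(1-\epsilon h)|x(t)-x'(t)|+\epsilon\zeta|\rho(t)-\rho'(t)|.
\]
In particular, $|Z_t-Z_t'|\le C|z-z'|$ for all $t$.
\item[(b)] Let $\rho=\rho'$ and $x\ge(1-\delta)x'$ entrywise, where $0\le\delta\le1/2$. Then $x(t)\ge(1-\delta)x'(t)$ for all $t$. Moreover, for any $\lambda\ge0$ and any event $B$ determined by the inputs, $\Prob_z[B]\ge e^{-C\delta/\epsilon}\,\Prob_{z'}[B]$.
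\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:update}, because $\phi$ is $\zeta$-Lipschitz in $\rho_i$.

In (b), the two trajectories have the same steps $\gamma_i$. Hence $x_i(t)-x_i'(t)=\Pi_i(t)(x_i-x_i')$, where $\Pi_i(t)$ is the product of the first $t$ factors $1-\gamma_i$. It follows that
\[
x_{ij}(t)\ge(1-\delta w_{ij}(t))\,x'_{ij}(t),\qquad w_{ij}(t)\df\Pi_i(t)x'_{ij}/x'_{ij}(t),
\]
with $w_{ij}\equiv0$ if $x'_{ij}=0$. The number $w_{ij}$ starts in $[0,1]$. It is unchanged when $i$ does not play $j$, and is multiplied by at most $1-\epsilon h$ when $i$ does. The probabilities of playing $j$ in the two trajectories have ratio at least $1-\delta w_{ij}(t)$, with or without trembles. So the likelihood ratio of any finite input sequence is at least
\[
\prod_{i,j}\prod_{k\ge0}\bigl(1-\delta(1-\epsilon h)^k\bigr)\ge e^{-C\delta/\epsilon}.
\]
The bound does not depend on the length of the sequence, so it extends to all events.
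\end{proof}

\section{Transition Estimates}\label{sec:estimates}

We build a route from an arbitrary state to a strict equilibrium with adapted aspirations. We then show that taking this route is far more likely than leaving its endpoint.

\subsection{Reaching a pure profile}

\begin{lemma}[Reaching a pure profile]\label{lm:pure}
In any game, for small $\sigma$ and from any state, the process enters $\bigcup_a\cN_a(\sigma)$ within $C\ell/\sigma^2$ steps with probability at least $e^{-C\ell}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:pure}.
\end{proof}

Simply repeating one profile would give a probability $e^{-C/\epsilon}$, which is comparable to that of leaving an equilibrium. What matters in Lemma~\ref{lm:pure} is that $\epsilon\ell\to0$ as $\sigma\to0$.

\subsection{One-step transitions}

Let $a\to a'$ be an arc along which agent $i$ moves. Suppose that the other agents' strategies are the pure ones given by $a$, and that $x_i=(1-p)e_{a_i}+pe_{a_i'}$. The unperturbed process keeps this form, and
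\begin{equation}\label{eq:edge}
\Exp^0[\Delta p]=\epsilon\,p(1-p)\bigl(G_i(u_i(a'),\rho_i)-G_i(u_i(a),\rho_i)\bigr)\ge0 .
\end{equation}

\begin{lemma}[One-step transition]\label{lm:arc}
Let $a\to a'$ be an arc, let $\lambda>0$ and let $\delta\le|\cA|\sigma$. For small $\sigma$ and from any state in $\cN_a(\delta)$, the process enters $\cN_{a'}(\delta+\sigma)$ within $C\ell/\lambda$ steps with probability at least $e^{-C\ell}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:compare}(b), it suffices to start from $x=e_a$, with arbitrary $\rho$, and to reach $\cN_{a'}(\sigma)$. With probability at least $c$, the first tremble occurs within $\lceil1/\lambda\rceil$ steps, involves only agent $i$, and selects $a_i'$. From then on we study the unperturbed process for $C\ell/\sigma^2\le C\ell/\lambda$ steps, which is enough by \eqref{eq:notremble}.

Let $k\df\lceil2\sigma/(\epsilon h)\rceil+1\le C\sigma/\epsilon$. After $l\le k$ consecutive plays of $a_i'$, we have $l\epsilon h/2\le p\le l\epsilon M$. So the first play is followed by $k-1$ more with probability at least
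\[
(k-1)!\,(\epsilon h/2)^{k-1}\ge(\sigma/e)^k\ge e^{-C\ell}.
\]
At that point $\sigma\le p\le1/2$. Restart the clock, and let $\tau$ be the first time at which $p\ge1-\sigma$.

The function $f(p)\df(p/(1-p))^k$ is a power series with nonnegative coefficients. Thus $f'\ge0$, and $f''$ is nonnegative and increasing. Also $f''\ge k(k-1)f/(p(1-p))^2$. With probability $p$, the variable $p$ rises by at least $\epsilon h(1-p)$. Taylor's formula and \eqref{eq:edge} therefore give
\[
\Exp^0[f^+]\ge f+\tfrac12\,p\,f''\,\epsilon^2h^2(1-p)^2\ge(1+2\sigma^2)f\ge e^{\sigma^2}f .
\]
Hence $e^{-\sigma^2t}f(p(t))$, stopped at $\tau$, is a submartingale. It starts at or above $\sigma^k$. It is bounded by $(2/\sigma)^k$, since $1-p$ at most halves in one step. Thus $\Exp^0[e^{-\sigma^2\tau}]\ge(\sigma^2/2)^k\ge e^{-C\ell}$. For a larger constant $C'$ we get $\Prob^0[\tau\le C'\ell/\sigma^2]\ge e^{-C\ell}-e^{-C'\ell}\ge e^{-C\ell}/2$.
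\end{proof}

\subsection{Drift near a strict equilibrium}

For the rest of this section, fix $a^*\in\cA^*$ and write $u_i^*\df u_i(a^*)$ and $s\df s_{a^*}$. Define
\[
g(\rho)\df\min_i\min_{j\ne a_i^*}\bigl(G_i(u_i^*,\rho_i)-G_i(u_i(j,a^*_{-i}),\rho_i)\bigr)\ge0 .
\]
The event $\{\xi_i\ge0\}$ has positive probability. On this event, if $\rho_i\le u_i^*$ and $w=u_i(j,a^*_{-i})$ with $j\neq a_i^*$, then
\[
\phi(u_i^*+\xi_i,\rho_i)=u_i^*+\xi_i>w+\xi_i\ge\phi(w+\xi_i,\rho_i).
\]
By continuity and compactness, there are $\delta_0,c_0>0$ such that
\begin{equation}\label{eq:gap}
g(\rho)\ge2c_0\quad\text{whenever }\rho_i\le u_i^*+3\delta_0\text{ for all }i.
\end{equation}
Given two constants $\theta,r\in(0,1)$, let $\tau_r$ be the first time at which $s\ge r$, and put
\[
H_i\df\exp\Bigl(\frac{\theta(\rho_i-u_i^*-3\delta_0)}{\epsilon\nu}\Bigr),\qquad \omega\df\exp\Bigl(-\frac{\theta\delta_0}{\epsilon\nu}\Bigr).
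\]

\begin{lemma}[Local drift]\label{lm:drift}
Let $\theta$, $r$ and $\sigma$ be small, with $\lambda=0$ allowed. At every state with $s<r$,
\begin{gather}
\Exp[\Delta s]\le\epsilon\bigl(-g(\rho)s+Cs^2+C\lambda\bigr),\label{eq:d1}\\
|\Delta s|\le nM\epsilon,\qquad \Exp|\Delta s|\le C\epsilon(s+\lambda),\qquad \Exp[(\Delta s)^2]\ge c\epsilon^2s,\label{eq:d2}\\
|\Delta H_i|\le2\theta MH_i,\qquad \Exp[\Delta H_i]\le-\tfrac14\theta\delta_0H_i+2\omega^2,\label{eq:d3}
\end{gather}
where $c$ and $C$ do not depend on $\theta$ or $r$. Consequently,
\begin{equation}\label{eq:H}
\Exp_z[H_i(t);\,\tau_r>t]\le(1-\theta\delta_0/4)^tH_i(0)+8\omega^2/(\theta\delta_0).
\end{equation}
\end{lemma}

\begin{proof}
Let $y_i\df1-x_{ia_i^*}$, so that $\Delta y_i=\gamma_i(\mathbf 1\{\alpha_i\ne a_i^*\}-y_i)$. Agent $i$ deviates from $a_i^*$ with a probability in $[(1-\lambda)y_i,\,y_i+\lambda]$. This gives the first two bounds in \eqref{eq:d2}. It also gives
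\[
\Exp[\Delta y_i]\le\epsilon\bigl(y_i(1-y_i)(\Phi_i'-\Phi_i)+M\lambda\bigr),
\]
where $\Phi_i'$ and $\Phi_i$ are the means of $\phi(\tilde u_i,\rho_i)$ given that $i$ does and does not deviate. The other agents play $a^*_{-i}$ with probability at least $1-s-n\lambda$. Hence $\Phi_i'-\Phi_i\le-g(\rho)+C(s+\lambda)$, and \eqref{eq:d1} follows. Some agent deviates with probability at least $s/(2n)$, and in that case $\Delta s\ge\epsilon(h-Ms)\ge\epsilon h/2$. This completes \eqref{eq:d2}.

Next, $H_i^+=H_ie^{\theta(\tilde u_i-\rho_i)}$, which gives the first bound in \eqref{eq:d3}. If $\rho_i\ge u_i^*+\delta_0$, then $\Exp[\tilde u_i-\rho_i]\le-\delta_0+M(r+n\lambda)\le-\delta_0/2$. In this case $\Exp[\Delta H_i]\le(-\theta\delta_0/2+\theta^2M^2)H_i\le-\theta\delta_0H_i/4$. Otherwise $H_i\le\omega^2$ and $H_i^+\le2\omega^2$. This proves \eqref{eq:d3}, and iteration gives \eqref{eq:H}.
\end{proof}

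\subsection{Leaving and settling at a strict equilibrium}

Define
\[
\cT_{a^*}\df\{(x,\rho):s\le r/2\text{ and }\rho_i\le u_i^*+2\delta_0\text{ for all }i\}.
\]
The condition on $\rho_i$ is equivalent to $H_i\le\omega$.

\begin{lemma}[Leaving an equilibrium]\label{lm:trap}
The constants $\theta$ and $r$ can be chosen so that, for small $\sigma$ (with $\lambda=0$ allowed), all $z\in\cT_{a^*}$ and all $t$,
\[
\Prob_z[\tau_r\le t]\le(1+\lambda t)e^{-c/\epsilon},\qquad \Exp_z[s(t)]\le e^{-c_0\epsilon t}+C\lambda+(1+\lambda t)e^{-c/\epsilon}.
\]
\end{lemma}

\begin{proof}
Let $f\df e^{\theta s/\epsilon}-1$ and $H\df1+\sum_iH_i$. Write $\Delta(fH)=H\Delta f+f\Delta H+\Delta f\Delta H$, and use $e^v-1\le v+v^2$ for $|v|\le1$. For $s<r$, Lemma~\ref{lm:drift} gives
\begin{equation}\label{eq:prod}
\Exp[\Delta(fH)]\le\theta(f+1)H\bigl(-g(\rho)s+C_1(r+\theta)s+C_1\lambda\bigr)-\tfrac14\theta\delta_0f(H-1)+2n\omega^2f .
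\end{equation}
Here $C_1$ does not depend on $\theta$ or $r$, and we take it no smaller than the constant in \eqref{eq:d1}. Fix $\theta$ and $r$ small enough for Lemma~\ref{lm:drift}, with $\theta nM\le1$, $C_1(r+\theta)\le c_0$ and $r\le\delta_0/(32c_0)$.

If $H\le2$, then $g(\rho)\ge2c_0$ by \eqref{eq:gap}. Suppose instead that $H>2$. Since $f\ge\theta s/\epsilon$, we have $(f+1)s\le(r+\epsilon/\theta)f\le2rf$, and so
\[
\tfrac14\theta\delta_0f(H-1)\ge\frac{\theta\delta_0}{16r}(f+1)Hs\ge2c_0\,\theta(f+1)Hs .
\]
For the last term of \eqref{eq:prod}, note that $f\le(f+1)\theta s/\epsilon$ and that $2n\omega^2/\epsilon\le c_0/2$ for small $\sigma$. In both cases, therefore,
\[
\Exp[\Delta(fH)]\le\theta(f+1)H\bigl(-c_0s/2+C_1\lambda\bigr)\le C\lambda e^{C\lambda/\epsilon}H .
\]
The second inequality holds because the bracket is negative unless $s\le2C_1\lambda/c_0$. For $z\in\cT_{a^*}$, \eqref{eq:H} gives $\Exp_z[H(t)-1;\,\tau_r>t]\le C\omega\le1$. Summing the drift up to time $t\wedge\tau_r$ yields
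\[
(e^{\theta r/\epsilon}-1)\,\Prob_z[\tau_r\le t]\le2e^{\theta r/(2\epsilon)}+C\lambda t\,e^{C\lambda/\epsilon}.
\]
This proves the first claim, as $\lambda$ and $\epsilon$ are small.

By \eqref{eq:gap} and \eqref{eq:d1}, we also have $\Exp[\Delta s]\le\epsilon(-c_0s+C\lambda+C(H-1))$ for $s<r$. Hence $\Exp_z[s(t);\,\tau_r>t]\le e^{-c_0\epsilon t}+C\lambda+C\omega$. Adding $n\Prob_z[\tau_r\le t]$ proves the second claim.
\end{proof}

From now on $\theta$ and $r$ are fixed. The next lemma is the source of the quantity $\chi$.

\begin{lemma}[Settling at an equilibrium]\label{lm:hold}
For small $\sigma$ and from any state in $\cN_{a^*}(|\cA|\sigma)$, the process enters $\cT_{a^*}$ within $C/(\epsilon\nu)$ steps with probability at least $e^{-C(\ell+\chi/\epsilon)}$.
\end{lemma}

\begin{proof}
Start first from $x=e_{a^*}$, with arbitrary $\rho$. Let $R\df\sqrt{\lambda+\epsilon}\le r/4$ and $\beta\df KR$, where $K\ge2$ is a constant chosen below. Let $f_0\df e^{-\beta s/\epsilon}$. For small $\sigma$ we have $\beta nM\le1$. We use $e^{-v}\ge1-v+v^2/3$ for $|v|\le1$, together with \eqref{eq:d1}, \eqref{eq:d2} and $g\ge0$. For $s<R$ and $K$ large,
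\[
\Exp[f_0^+]/f_0\ge1-C\beta(\lambda+s^2)+c\beta^2s\ge1-C\beta\lambda+c\beta^2s/2 .
\]
Since $\lambda\le R^2$, we can fix $K$ so large that the right side is at least $1$ when $s\ge R/2$.

Put $f\df f_0-e^{-\beta R/\epsilon}$. Because $\beta R/\epsilon\ge2$, we have $f\ge f_0/2$ when $s<R/2$. It follows that $\Exp[f^+]\ge(1-C\beta\lambda)f$ for all $s<R$. Now $f\le1$ everywhere, $f\le0$ when $s\ge R$, and $f\ge1/2$ when $s=0$. By induction on $T$,
\begin{equation}\label{eq:hold}
\Prob[s(t)<R\text{ for all }t\le T]\ge\Exp[f(T);\,s(t)<R\text{ for all }t\le T]\ge\tfrac12e^{-C\lambda RT}.
\end{equation}

We have $H_i(0)\le e^{\theta M/(\epsilon\nu)}$. So for some $T\le C/(\epsilon\nu)$, the right side of \eqref{eq:H} is at most $C\omega^2$. By Markov's inequality,
\[
\Prob[\tau_r>T\text{ and }H_i(T)>\omega\text{ for some }i]\le C\omega .
\]
As $\lambda R$ is small, this is at most half of the bound in \eqref{eq:hold}. Thus, with probability at least $\frac14e^{-C\chi/\epsilon}$, we have $s(T)<R$ and $H_i(T)\le\omega$ for all $i$. Lemma~\ref{lm:compare}(b) transfers this to initial states in $\cN_{a^*}(|\cA|\sigma)$, since $R+n|\cA|\sigma\le r/2$.
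\end{proof}

\section{Stochastic Stability in Weakly Acyclic Games}\label{sec:main}

\begin{theorem}[Finite-time concentration on strict equilibria]\label{th:main}
Assume Properties~\ref{P:noise} and~\ref{P:reach}, and let $\zeta\ge0$. There are constants $c_*,c,C>0$ with the following property. Let $\epsilon,\nu,\lambda>0$ satisfy
\[
\sigma=\epsilon+\nu+\sqrt\lambda\le c_*\qquad\text{and}\qquad\chi=\frac{\lambda\sqrt{\lambda+\epsilon}}{\nu}\le c_* .
\]
Then, for every initial state $z$ and every time
\[
t\ge\frac1\lambda\exp\Bigl(C\,\frac{\sigma\log(1/\sigma)+\chi}{\epsilon}\Bigr),
\]
both $\Exp_z[\min_{a\in\cA^*}s_a(x(t))]$ and $\Prob_z[\alpha(t+1)\notin\cA^*]$ are at most $C\lambda+e^{-c/\epsilon}$. In particular, every i.p.m.\ $\mu$ satisfies
\[
\bar\mu(\cA\setminus\cA^*)\le C\lambda+e^{-c/\epsilon}.
\]
\end{theorem}

\begin{proof}
Let $\Lambda\df\ell+\chi/\epsilon$ and $\cT\df\bigcup_{a\in\cA^*}\cT_a$. Apply Lemma~\ref{lm:pure}, then Lemma~\ref{lm:arc} along a path of fewer than $|\cA|$ arcs ending in $\cA^*$, and then Lemma~\ref{lm:hold}. By the strong Markov property, from any state the process enters $\cT$ within
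\[
T_0\le C\Bigl(\frac\ell\lambda+\frac1{\epsilon\nu}\Bigr)
\]
steps with probability at least $e^{-C\Lambda}$. Since $\lambda/\nu\le\chi/\sqrt\epsilon$ and $1/\epsilon\le e^\ell$, we have $T_0\le e^{C\Lambda}/\lambda$. Repeating the attempt $\lceil e^{C\Lambda}/\epsilon\rceil$ times, we obtain an integer $T$ with $\epsilon^{-2}\le T\le e^{C'\Lambda}/\lambda$ such that, from any state, $\cT$ is entered by time $T$ with probability at least $1-e^{-1/\epsilon}$.

Applying Lemma~\ref{lm:trap} from the entrance time gives
\[
\Exp_z\Bigl[\min_{a\in\cA^*}s_a(x(2T))\Bigr]\le ne^{-1/\epsilon}+e^{-c_0/\epsilon}+C\lambda+(1+2e^{C'\Lambda})e^{-c/\epsilon}.
\]
Now $\epsilon\Lambda=\sigma\log(1/\sigma)+\chi$, which is below $c/(2C')$ when $c_*$ is small. The right side is then at most $C\lambda+e^{-c/\epsilon}$, with a smaller $c$. The bound is uniform in $z$, so by the Markov property it holds at every time $t\ge2T$. Given $Z_t$, the profile $\alpha(t+1)$ differs from $a$ with probability at most $s_a(x(t))+n\lambda$. This gives the bound on actions, and integration over $z$ gives the bound for $\mu$.
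\end{proof}

The term $C\lambda$ has the best possible order. Indeed, given the others' actions, at most one action of agent~1 completes a strict equilibrium, so $\Prob_z[\alpha(t)\notin\cA^*]\ge\lambda/2$ at all times.

\begin{corollary}[Polynomial time, and the case of PLA]\label{co:poly}
Assume Properties~\ref{P:noise} and~\ref{P:reach}.
\begin{itemize}
\item[(a)] If $\nu=\epsilon$, $\lambda=\epsilon^2$ and $\epsilon\le c$, then $\Prob_z[\alpha(t)\notin\cA^*]\le C\epsilon^2$ for all $z$ and all $t\ge\epsilon^{-C}$.
\item[(b)] If $\zeta=0$, then $\bar\mu(\cA\setminus\cA^*)\le C\lambda+e^{-c/\epsilon}$ for all $\epsilon,\lambda\in(0,c]$ and every i.p.m.\ $\mu$.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), $\sigma=3\epsilon$ and $\chi\le\epsilon$. In (b), the strategies do not depend on $\nu$, so we may take $\nu=\sqrt\lambda$ in the finite-time bound.
\end{proof}

Strict local stability allows ties between neighboring equilibria, and then Property~\ref{P:reach} may fail. In the order of limits used in \cite{ChB}, no assumption on the preference graph is needed.

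\begin{theorem}[Rare trembles in arbitrary games]\label{th:sink}
Assume Property~\ref{P:noise}, let $\zeta\ge0$, and fix $\epsilon,\nu\in(0,c]$. As $\lambda\downarrow0$, every weak limit point of i.p.m.'s has the form $\sum_a\pi_a\,\delta_{e_a}\otimes\varpi_a$. Here $\delta_{e_a}$ is the point mass at $e_a$, and $\varpi_a$ is the law of $u(a)+\epsilon\nu\sum_{t\ge1}(1-\epsilon\nu)^{t-1}\xi(t)$. The weights satisfy
\[
\sum_{a\notin\cC}\pi_a\le e^{-c/\epsilon}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sink}.
\end{proof}

Under the hypotheses of \cite[Theorem~3]{ChB} we have $\cC=\cA_{\rm NE}$. Concentration on the pure equilibria therefore holds there with an exponentially small error, and with the noise and $h$ held fixed.

\section{Sharpness of the Threshold}\label{sec:sharp}

Take $h=1$, $M=2$ and no noise. Consider four agents with actions in $\{0,1\}$, each of whom either wins or loses:
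\begin{itemize}
\item agents 1 and 2 win exactly when $a_1=a_2=a_3=1$;
\item agent 3 wins exactly when $a_3=1-a_1a_2a_4$;
\item agent 4 wins exactly when $a_4=a_3$.
\end{itemize}
A winner receives $2$. A loser receives $1+\eta$, except that agents 1 and 2 receive $1+2\eta$ when they play $0$. Given $\zeta>0$, fix $\eta>0$ so small that
\begin{equation}\label{eq:eta}
2\eta\le\zeta\bigl(\tfrac1{200}-2\eta\bigr).
\end{equation}
In particular, $\eta<1/400$.

No unilateral deviation is a tie, and $a^*\df(0,0,1,1)$ is a strict equilibrium. From a profile with $a_1a_2a_3=0$, better replies take agents 1 and 2 to $0$, then agent 3 to $1$, and then agent 4 to $1$. From a profile with $a_1a_2a_3=1$, better replies take agent 4 to $1$ and then agent 3 to $0$, which leads to the previous case. So the game is weakly acyclic and $a^*$ is its only pure equilibrium.

\begin{theorem}[Failure above the threshold]\label{th:fail}
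Let $\zeta>0$ and $0<q<3/2$. For the game above there are $c_*,C>0$ such that, if
\[
\lambda\le c_*\qquad\text{and}\qquad\epsilon^q\le\nu\le c_*\lambda^{3/2},
\]
then every i.p.m.\ $\mu$ satisfies $\bar\mu(a^*)\le C\sqrt\lambda$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:fail}.
\end{proof}

In this regime agents 1 and 2 win often enough to keep their aspirations high, and high aspirations hide their preference for action $0$. The failure is caused by the aspiration factor: by Corollary~\ref{co:poly}(b), PLA concentrates on $a^*$ for the same $\epsilon$ and $\lambda$.

\begin{corollary}[Sharp threshold]\label{co:threshold}
Fix $\zeta>0$. Let $\nu=\nu(\epsilon)$ and $\lambda=\lambda(\epsilon)>0$ tend to zero with $\epsilon$, and suppose that $\nu\ge\epsilon^q$ for some $0<q<3/2$. The following are equivalent:
\begin{itemize}
\item[(a)] $\lambda=o(\nu^{2/3})$ as $\epsilon\downarrow0$.
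\item[(b)] For every weakly acyclic game whose pure equilibria are strict, and every $h$ and noise law satisfying Property~\ref{P:noise}, we have $\inf_\mu\bar\mu(\cA_{\rm NE})\to1$ as $\epsilon\downarrow0$, where the infimum is over all i.p.m.'s.
\end{itemize}
\end{corollary}

\begin{proof}
We have $\epsilon=o(\nu^{2/3})$. So (a) gives $\chi\to0$, and (b) follows from Theorem~\ref{th:main}.

If (a) fails, then $\nu\le K\lambda^{3/2}$ along some sequence $\epsilon\downarrow0$, for some $K$. Choose $q'\in(q,3/2)$, and let $c_*$ be the constant of Theorem~\ref{th:fail} for $q'$. In the game above, multiply the utilities, $h$ and $M$ by $k\df K/c_*$. Up to the scale of the aspirations, APLA with parameters $(\epsilon,\nu)$ in the new game is APLA with parameters $(k\epsilon,\nu/k)$ in the old one. Eventually $(k\epsilon)^{q'}\le\nu/k\le c_*\lambda^{3/2}$ along the sequence. Hence $\bar\mu(\cA_{\rm NE})\to0$ along it, and (b) fails.
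\end{proof}

\section{Conclusions}\label{sec:conclusions}

APLA learns the strict equilibria of weakly acyclic games in finite time, under noise of fixed size and with a fixed reinforcement floor. Trembles may overlap, but they must be rare relative to the speed at which aspirations adapt. For $\nu\ge\epsilon^q$ with $q<3/2$, the exact requirement is $\lambda=o(\nu^{2/3})$.

Several questions remain open. We have not determined the threshold for slower aspirations. Games that violate Property~\ref{P:reach} are treated only in the iterated limit. The exponent in Corollary~\ref{co:poly}(a) depends on the game and has not been optimized. Finally, we make no claim about which equilibrium is selected when there are several.

\appendix

\section{Proof of Lemma~\ref{lm:pure} (Reaching a Pure Profile)}\label{app:pure}

By \eqref{eq:notremble}, it suffices to treat the unperturbed process. This process preserves the supports $J_i$ of the strategies. Call $d\df\sum_i(|J_i|-1)$ the \emph{dimension} of the state. Let $\kappa\df\sigma\max\{1,h,4n/h\}$. Steps 1--4 prove the following claim.

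\medskip
\noindent\textbf{Claim.} \emph{There is an integer $T_1\le C\ell/\sigma^2$ such that, from any state with $d\ge1$, some positive entry of $x(t)$ is below $3\kappa$ at some time $t\le T_1$ with $\Prob^0$-probability at least $e^{-C\ell}$.}

\medskip
\emph{Step 1: a volume identity.} On the set of states with supports $J_1,\dots,J_n$, define the measure
\[
m(dz)\df\prod_l\prod_{j\in J_l}x_{lj}^{-1}\,dx\,d\rho,
\]
where $dx$ is Lebesgue measure on the corresponding face. Write $x(a)\df\prod_lx_{la_l}$. For a fixed input $(a,\xi)$ with $a\in\prod_lJ_l$, the map $z\mapsto z^+$ is injective. It scales $d\rho$ by $(1-\epsilon\nu)^n$. For fixed $\rho$, it scales $dx$ by $\prod_l(1-\gamma_l)^{|J_l|-1}$. Moreover, $x_{lj}^+=(1-\gamma_l)x_{lj}$ for $j\ne a_l$. The factors $1-\gamma_l$ cancel, and we obtain the change of variables
\begin{equation}\label{eq:volume}
x(a)\,m(dz)=(1-\epsilon\nu)^{-n}\,x^+(a)\,m(dz^+).
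\end{equation}

\emph{Step 2: a modified process that expands volume.} Let $D$ be the set of these states with $x_{lj}\ge2\kappa$ for all $l$ and $j\in J_l$. Fix an agent $i$ with $k\df|J_i|\ge2$, and put
\[
V(z)\df\frac1k\sum_{j\in J_i}\Bigl(\frac1{x_{ij}}-1\Bigr).
\]
On $D$ we have $1\le V\le1/\kappa$. Consider the process in which agent $i$ draws its action from the probability vector
\[
\hat x_{ij}\df(1+\kappa)x_{ij}-\kappa/k,\qquad j\in J_i,
\]
while every other agent $l$ uses $\hat x_l\df x_l$. The updates are still given by \eqref{eq:update}. We run this process until the time $\tau$ at which it leaves $D$, and write $\hat\Exp$ for its expectation.

If $i$ plays $j$, then $x_{ij}^+/x_{ij}=1+\gamma_i(1/x_{ij}-1)\ge1+\epsilon h(1/x_{ij}^+-1)$. Hence
\[
\frac{\hat x_{ij}}{x_{ij}}\le L_j(z^+),\qquad\text{where}\quad L_j(z)\df1+\kappa-\frac{\kappa}{kx_{ij}}\Bigl(1+\epsilon h\Bigl(\frac1{x_{ij}}-1\Bigr)\Bigr).
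\]
On $D$ we have $L_j\ge0$, because $\epsilon h\le\kappa$. Also $\sum_ax(a)L_{a_i}(z)=1-\kappa\epsilon hV(z)$. Let $\psi\ge0$ vanish outside $D$. Apply \eqref{eq:volume} to each input and enlarge the domain of $z^+$ to all of $D$. Summing over $a$ and averaging over $\xi$ gives
\begin{equation}\label{eq:expand}
\int_D\hat\Exp_z[\psi(Z_1)]\,m(dz)\le(1-\epsilon\nu)^{-n}\int_D(1-\kappa\epsilon hV)\,\psi\,dm\le\int_De^{-2bV}\psi\,dm,
\end{equation}
where $b\df\kappa\epsilon h/4$. The last step uses $(1-\epsilon\nu)^{-n}\le e^{2n\epsilon\nu}\le e^{2b}$ and $V\ge1$.

\emph{Step 3: the modified process leaves $D$ quickly.} Let $S_t\df\sum_{t'=1}^tV(Z_{t'})$ and $S\df\sum_{1\le t<\tau}V(Z_t)$. Iterating \eqref{eq:expand} gives
\[
\int_D\hat\Exp_z[e^{2bS_t};\,\tau>t]\,m(dz)\le m(D)\qquad\text{for all }t.
\]
Before $\tau$ we have $S_t\ge t$ and $V\le1/\kappa$, so
\[
e^{bS}-1=\sum_{1\le t<\tau}\bigl(e^{bS_t}-e^{bS_{t-1}}\bigr)\le\frac b\kappa\sum_{1\le t<\tau}e^{-bt}e^{2bS_t}.
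\]
Therefore $\int_D\hat\Exp_z[e^{bS}-1]\,m(dz)\le m(D)/\kappa\le\kappa^{-C}$.

Now let $z$ be the initial state in the Claim. We may assume that all positive entries of its strategies are at least $3\kappa$. The states with the same supports that lie within distance $\kappa^2$ of $z$ form a subset of $D$ of measure at least $\kappa^C$. One of them, say $z'$, thus satisfies $\hat\Exp_{z'}[e^{bS}]\le\kappa^{-C}$. By Jensen's inequality,
\begin{equation}\label{eq:S}
\hat\Exp_{z'}[\tau]-1\le\hat\Exp_{z'}[S]\le\frac{C\log(1/\kappa)}{b}\le\frac{C\ell}{\sigma^2}.
\end{equation}

\emph{Step 4: change of measure.} Let $Z'_t$ be the modified process started from $z'$, and feed its inputs to a trajectory $Z_t$ started from $z$. By Lemma~\ref{lm:compare}(a), $|x(t)-x'(t)|\le C\kappa^2\le\kappa$. So at time $\tau$, some positive entry of $x(\tau)$ is below $3\kappa$. After time $\tau$, draw the actions from $x(t)$. Let $\Q$ be the resulting law of the inputs. By \eqref{eq:S}, there is $T_1\le C\ell/\sigma^2$, independent of $z$, such that the event $B\df\{\tau\le T_1\}$ has $\Q[B]\ge1/2$.

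The noise has the same law under $\Q$ and $\Prob^0_z$. Before $\tau$ we have $x_{lj}(t)\ge x'_{lj}(t)/2\ge\kappa$ for $j\in J_l$. Bounding relative entropy by the chi-square divergence, the relative entropy of one step of $\Q$ with respect to $\Prob^0_z$ is at most
\[
\sum_l\sum_{j\in J_l}\frac{(\hat x'_{lj}(t)-x_{lj}(t))^2}{x_{lj}(t)}\le C\kappa^2V(Z'_t)+C\kappa^3\le C\kappa^2V(Z'_t).
\]
From time $\tau$ on it is zero. By the chain rule and \eqref{eq:S}, the relative entropy $\mathcal E$ of the first $T_1$ inputs is at most $C\kappa^2(1/\kappa+\hat\Exp_{z'}[S])\le C\ell$. The data processing inequality for the partition $\{B,B^c\}$ gives
\[
\Q[B]\log\bigl(1/\Prob^0_z[B]\bigr)\le\mathcal E+\log2 .
\]
Hence $\Prob^0_z[B]\ge e^{-C\ell}$, which proves the Claim.

\emph{Step 5: induction on the dimension.} Let $p_d$ be the infimum, over states of dimension at most $d$, of the $\Prob^0$-probability that $\alpha(t)$ is the same for all $t>dT_1$. Then $p_0=1$. Suppose that a strategy profile $x$ has a positive entry below $3\kappa$. Setting that entry to zero and renormalizing gives a profile $x'$ of lower dimension with $x\ge(1-3\kappa)x'$. The Claim, the strong Markov property and Lemma~\ref{lm:compare}(b) therefore give
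\[
p_d\ge e^{-C\ell}e^{-C\kappa/\epsilon}p_{d-1}.
\]
The dimension is bounded by a constant. So, with probability at least $e^{-C\ell}$, a single profile $a$ is played at all times after $C\ell/\sigma^2$. After another $\lceil\log(1/\sigma)/(\epsilon h)\rceil$ steps, the state is in $\cN_a(\sigma)$. \qed

\section{Proof of Theorem~\ref{th:sink} (Rare Trembles)}\label{app:sink}

\emph{Step 1: the unperturbed process.} In any state, each agent has an action of probability at least $1/|\cA_i|$. The profile formed by these actions is repeated forever with $\Prob^0$-probability at least
\[
\prod_i\prod_{t\ge0}\Bigl(1-\bigl(1-1/|\cA_i|\bigr)(1-\epsilon h)^t\Bigr)>0 .
\]
By L\'evy's zero--one law, play is eventually constant almost surely. Every i.p.m.\ of the unperturbed process is therefore carried by the absorbing sets $\{x=e_a\}$. On $\{x=e_a\}$ the aspirations follow a contracting linear recursion, whose unique invariant law is $\varpi_a$.

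Let $\psi_b(z)$ be the $\Prob^0_z$-probability that play settles on the profile $b$. Couple two copies so that they use the same inputs for as long as possible. By Lemma~\ref{lm:compare}(a), the probability that their inputs ever differ is at most $C|z-z'|/(\epsilon\nu)$. Thus $\psi_b$ is continuous.

\emph{Step 2: a finite chain.} Let $P_\lambda$ be the transition kernel, and let $Q_i$ be the kernel of a step in which only agent $i$ trembles. These kernels are Feller, and in operator norm
\[
P_\lambda=P_0+\lambda\sum_i(Q_i-P_0)+O(\lambda^2).
\]
A weak limit point $\mu_0$ of i.p.m.'s $\mu_\lambda$ is thus invariant for $P_0$. By Step 1 it has the stated form, with $\pi_b=\int\psi_b\,d\mu_0$. We have $P_0\psi_b=\psi_b$ and $\int(P_\lambda\psi_b-\psi_b)\,d\mu_\lambda=0$. Dividing by $\lambda$ and passing to the limit gives $\pi=\pi\hat P$, for the stochastic matrix
\[
\hat P_{ab}\df\frac1n\sum_i\int Q_i\psi_b(e_a,\rho)\,\varpi_a(d\rho).
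\]

\emph{Step 3: its transition probabilities.} For $b\ne a$, we have $\hat P_{ab}=0$ unless $b$ differs from $a$ in the action of a single agent $i$. In that case, let $z'$ be the state just after $i$ has trembled to $b_i$.

If $a\to b$ is an arc, then $x_{ib_i}$ is a bounded submartingale by \eqref{eq:edge}. It starts at or above $\epsilon h$ and converges to $0$ or $1$. Therefore
\begin{equation}\label{eq:fix}
\psi_b(z')\ge\epsilon h,\qquad\text{and so}\qquad\hat P_{ab}\ge c\epsilon .
\end{equation}

Otherwise $u_i(b)<u_i(a)$. From $z'$, agent $i$ then follows the unperturbed process of the one-agent game with actions $\{a_i,b_i\}$, in which $a_i$ is a strict equilibrium. Let $\delta_0$ and $\cT_{a_i}$ refer to that game. By Hoeffding's inequality, $\varpi_a(\rho_i>u_i(a)+\delta_0)\le e^{-c/(\epsilon\nu)}$. Outside this event, the state of agent $i$ after the tremble lies in $\cT_{a_i}$. Lemma~\ref{lm:trap}, with $\lambda=0$ and $t\to\infty$, gives $\hat P_{ab}\le e^{-c/\epsilon}$.

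\emph{Step 4: balance of flows.} No arc leaves $\cC$, so the stationary flow out of $\cC$ is at most $|\cA|e^{-c/\epsilon}$. The flow into $\cC$ is the same. For $a\notin\cC$, take a shortest path from $a$ to $\cC$. By \eqref{eq:fix} and $\pi=\pi\hat P$, the flow along its last arc is at least $\pi_a(c\epsilon)^{|\cA|}$. Hence $\pi_a\le C\epsilon^{-|\cA|}e^{-c/\epsilon}$, which proves the theorem for small $\epsilon$. \qed

\section{Proof of Theorem~\ref{th:fail} (Failure above the Threshold)}\label{app:fail}

The hypotheses give $\lambda/\epsilon\ge\epsilon^{2q/3-1}$, where the exponent is negative. So $\epsilon$ and $\epsilon/\lambda$ are as small as we wish when $c_*$ is small. The constants $c$ and $C$ below do not depend on $c_*$.

Let $p_{ij}\df(1-\lambda)x_{ij}+\lambda/2$ be the probability that agent $i$ next plays $j$, and let $p_i\df p_{i1}$. Let $\phi_i$ be the next aspiration factor of agent $i$, and define
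\[
\Gamma_{ij}\df\Exp[\phi_i\mid\alpha_i=j]-\Exp[\phi_i].
\]
A winner has $\phi_i=2$ and a loser has $\phi_i\in[1,1+2\eta]$. Hence $\Gamma_{31}\ge(1-p_3)(1-2p_4)-2\eta$ and $\Gamma_{40}\ge p_4(1-2p_3)-2\eta$. At every state we thus have
\begin{equation}\label{eq:G1}
\Gamma_{31}+2\Gamma_{40}\ge1-3p_3-6\eta,\qquad\text{and also}\qquad \Gamma_{10},\,\Gamma_{20}\le2\eta-p_1p_2p_3 .
\end{equation}
If $\rho_1,\rho_2\ge1+\frac1{200}$, then by \eqref{eq:eta} agents 1 and 2 have $\phi_i=1$ whenever they lose. In that case
\begin{equation}\label{eq:G2}
\Gamma_{11}=(1-p_1)p_2p_3,\qquad \Gamma_{21}=(1-p_2)p_1p_3 .
\end{equation}

The next lemma is a stochastic version of the usual formula for logarithmic growth under the replicator equation \cite{HS}.

\begin{lemma}[Growth of log-probabilities]\label{lm:log}
Let $\epsilon/\lambda$ be small. Fix $i$, $j$, times $t_1<t_2$ and $v>0$. From any initial state, with probability at least $1-2e^{-cv\lambda/\epsilon}$,
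\[
\epsilon\sum_{t=t_1}^{t_2-1}\Bigl(\Gamma_{ij}+\frac{\lambda}{4p_{ij}}-2\lambda\Bigr)-v\;\le\;\log\frac{p_{ij}(t_2)}{p_{ij}(t_1)}\;\le\;\epsilon\sum_{t=t_1}^{t_2-1}\Bigl(\Gamma_{ij}+\frac{2\lambda}{p_{ij}}\Bigr)+v .
\]
\end{lemma}

\begin{proof}
Write $p=p_{ij}$ and $Y\df\Delta p/p$. By \eqref{eq:update},
\[
\Delta p=\epsilon\phi_i\bigl((1-\lambda)\mathbf 1\{\alpha_i=j\}+\lambda/2-p\bigr).
\]
Since $1\le\phi_i\le2$ and $p\ge\lambda/2$, it follows that
\[
\epsilon\Bigl(\Gamma_{ij}+\frac\lambda{2p}-2\lambda\Bigr)\le\Exp[Y]\le\epsilon\Bigl(\Gamma_{ij}+\frac\lambda p\Bigr),\qquad|Y|\le\frac{4\epsilon}\lambda,\qquad\Exp[Y^2]\le\frac{8\epsilon^2}p .
\]
Let $k\df c\lambda/\epsilon\ge1$, with $c$ a small absolute constant. Then $k|Y|\le1/4$, so $(1+Y)^{\pm k}\le1\pm kY+Ck^2Y^2$ with an absolute constant $C$. If $c$ is small enough, this gives
\[
\Exp[(1+Y)^{\pm k}]\le\exp\Bigl(\pm k\,\Exp[Y]+\frac{k\epsilon\lambda}{4p}\Bigr).
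\]
Dividing $(p(t)/p(t_1))^{\pm k}$ by the product of these bounds from time $t_1$ to $t-1$ gives two supermartingales that start at $1$. By Markov's inequality, each exceeds $e^{kv}$ at time $t_2$ with probability at most $e^{-kv}$.
\end{proof}

Put $L\df\log(2/\lambda)$, so that the logarithm in Lemma~\ref{lm:log} is at most $L$. We may assume $6\eta+6\lambda\le1/4$. By \eqref{eq:G1}, the lower bounds of the lemma for $(i,j)=(3,1)$ and $(4,0)$ imply
\begin{equation}\label{eq:p3}
\epsilon\sum_{t=t_1}^{t_2-1}p_3(t)\ge\frac{\epsilon(t_2-t_1)}4-L-v .
\end{equation}

Let $T$ be the largest integer with $(1-\epsilon\nu)^T\ge1/2$. Then $1/2\le\epsilon\nu T\le1$, and so
\begin{equation}\label{eq:LT}
\frac{L+1}{\epsilon T}\le2\nu(L+1)\le\lambda .
\end{equation}
A \emph{block} is a period of $T$ steps, and $\av{\cdot}$ denotes the time average over a block. Let
\[
\cH\df\{(x,\rho):\rho_1,\rho_2\ge1+\tfrac1{100}\}.
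\]

\emph{Step 1: frequent wins give high aspirations.} All utilities and aspirations are at least $1$. If agents 1 and 2 win at least $T/20$ times in a block, then at its end
\[
\rho_i-1\ge\tfrac12\,\epsilon\nu\,T/20\ge\tfrac1{80},\qquad i=1,2 .
\]
Their conditional probability of winning is $p_1p_2p_3$. By the Azuma--Hoeffding inequality, for every $z$,
\begin{equation}\label{eq:wins}
\Prob_z\bigl[\av{p_1p_2p_3}\ge\tfrac1{18}\text{ and }Z_T\notin\cH\bigr]\le e^{-cT}.
\end{equation}

\emph{Step 2: high aspirations persist.} Start in $\cH$. Then $\rho_1,\rho_2\ge1+\frac1{200}$ throughout the first block, so \eqref{eq:G2} applies. Let $w\ge\lambda$, and use Lemma~\ref{lm:log} on this block with $v=w\epsilon T$. By \eqref{eq:p3} and \eqref{eq:LT}, except with probability $Ce^{-cw\lambda T}$ we have $\av{p_3}\ge\frac14-2w$ and
\[
\av{(1-p_1)p_2p_3}+\frac\lambda4\av{1/p_1}\le4w,\qquad \av{(1-p_2)p_1p_3}+\frac\lambda4\av{1/p_2}\le4w .
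\]
On this event, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\av{(1-p_1)p_3}\le\bigl\langle\sqrt{(1-p_1)p_3}\,\bigr\rangle\le\sqrt{\av{(1-p_1)p_2p_3}\,\av{1/p_2}}\le\frac{8w}{\sqrt\lambda}.
\end{equation}
The same bound holds for $\av{(1-p_2)p_3}$.

Take first $w=\sqrt\lambda/100$. Since $p_1p_2\ge1-(1-p_1)-(1-p_2)$, we obtain $\av{p_1p_2p_3}\ge\frac14-2w-\frac{16}{100}\ge\frac1{18}$. Together with \eqref{eq:wins}, this shows
\begin{equation}\label{eq:stay}
\Prob_z[Z_T\notin\cH]\le C\exp\Bigl(-\frac{c\lambda^{3/2}}{\epsilon\nu}\Bigr)\qquad\text{for }z\in\cH .
\end{equation}
Take next $w=\lambda$. We have $\lambda^2T\ge\sqrt\lambda/(2\epsilon)\ge1/(2\sqrt\lambda)$, so \eqref{eq:CS} gives
\begin{equation}\label{eq:rare}
\Exp_z\av{(1-p_1)p_3}\le8\sqrt\lambda+Ce^{-c\lambda^2T}\le C\sqrt\lambda\qquad\text{for }z\in\cH .
\end{equation}

\emph{Step 3: high aspirations can be reached.} We show that
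\begin{equation}\label{eq:enter}
\Prob_z[Z_{2T}\in\cH]\ge e^{-C/\epsilon}\qquad\text{for all }z .
\end{equation}
Let $T'\df\lceil L/\epsilon\rceil\le T$. After $k$ consecutive plays of action $1$, we have $x_{i1}\ge1-e^{-k\epsilon}$. So the profile $(1,1,1,1)$ is played in each of the last $T'$ steps of the first block with probability at least
\[
\Bigl(\frac\lambda2\,(1-\lambda)^{T'}\prod_{k\ge1}(1-e^{-k\epsilon})\Bigr)^4\ge e^{-C/\epsilon}.
\]
Here we used $-\sum_{k\ge1}\log(1-e^{-k\epsilon})\le\pi^2/(6\epsilon)$ and $\lambda\ge\epsilon$. On this event the second block starts with $p_1,p_2\ge1-\lambda$.

Condition on such a start. Apply Lemma~\ref{lm:log} with $v=1$ to all $(i,j)$ and all subintervals of the second block. Since $T\le\epsilon^{-5/2}$ and $\lambda/\epsilon\ge\epsilon^{2q/3-1}$, all these inequalities hold together with probability at least $1-CT^2e^{-c\lambda/\epsilon}\ge3/4$. We claim that $p_1,p_2\ge1/2$ throughout the block on this event.

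Suppose not, and let $t_2$ be the first time at which the claim fails, say because $p_1(t_2)<1/2$. Let $t_1$ be the first time in the block such that $p_{10}\ge\sqrt\lambda$ on all of $[t_1,t_2]$. Then $p_{10}(t_1)\le\sqrt\lambda+2\epsilon\le2\sqrt\lambda$. The upper bound of the lemma for $(i,j)=(1,0)$, together with \eqref{eq:G1} and \eqref{eq:p3}, gives
\begin{align*}
\log\frac1{4\sqrt\lambda}&\le\epsilon\sum_{t=t_1}^{t_2-1}\Bigl(2\eta-\frac{p_3(t)}4+2\sqrt\lambda\Bigr)+1\\
&\le\epsilon(t_2-t_1)\Bigl(2\eta+2\sqrt\lambda-\frac1{16}\Bigr)+\frac{L+5}4\;\le\;\frac{L+5}4 .
\end{align*}
This is false for small $\lambda$, which proves the claim. By \eqref{eq:p3} and \eqref{eq:LT}, it follows that $\av{p_1p_2p_3}\ge\frac14(\frac14-\lambda)\ge\frac1{18}$ over the second block. By \eqref{eq:wins}, that block ends in $\cH$ with conditional probability at least $1/2$. This proves \eqref{eq:enter}.

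\emph{Step 4: conclusion.} Under an i.p.m.\ $\mu$, the flows into and out of $\cH$ over $2T$ steps are equal. By \eqref{eq:enter} and two applications of \eqref{eq:stay},
\[
\mu(\cH^c)\,e^{-C/\epsilon}\le\Prob_\mu[Z_0\in\cH,\,Z_{2T}\notin\cH]\le C\exp\Bigl(-\frac{c}{c_*\epsilon}\Bigr).
\]
For small $c_*$ this gives $\mu(\cH^c)\le e^{-1/\epsilon}\le\sqrt\lambda$. The conditional probability of playing $a^*$ is at most $(1-p_1)p_3$. Stationarity and \eqref{eq:rare} now give
\[
\bar\mu(a^*)\le\Exp_\mu\av{(1-p_1)p_3}\le C\sqrt\lambda ,
\]
as claimed. \qed

\end{document}
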